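# Robust newsvendor problems with pooled demand: the joint effect of independence and discreteness

Claude

*Autonomous unpublished manuscript*

**Abstract** A central stock often serves $N$ independent demands of which only the means and variances are known. We study the worst case of this nonconvex moment problem when demands are multiples of a unit $\delta$, with $\delta=0$ for continuous demands. Let $\sigma_i^2$ be the variances and $\sigma^2$ their sum. Suppose that the safety stock $t>0$ satisfies $t\ge100\delta$ and $t^2\ge1.44\sigma^2+41\sum_i\min(\sigma_i^2,\delta^2/4)$. Then, for any $N$, every worst-case demand is supported on at most two pairs of adjacent values. This gives a product formula for the worst-case profit, which is exact when $t\ge1.25N\delta$ and has an explicit error bound otherwise. For continuous demands it gives the maximin order at every service level of at least 90%. We also treat nonnegative integer demands with identical moments whose variance is at most 1.5 times the least possible. As $N\to\infty$, at every safety factor, their worst case is a normal variable plus a Poisson variable with a single jump size, which may degenerate to a normal variable.

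**Keywords** Discrete moment · Newsvendor problems · Stop-loss · Independent demands · Risk pooling

## 1 Introduction

A newsvendor orders once, before demand is seen, and balances unsold units against lost sales. In many applications the demand is a sum. A warehouse serves several stores (Eppen 1979), or one order covers many periods. The usual model takes the summands to be independent and their total to be normal.

Often only the mean and variance of each summand can be estimated. Scarf (1958) found the order that maximizes the worst-case profit for one continuous demand with these data. Ninh, Hu and Allen (2019) solved the discrete version; see also Courtois and Denuit (2009). Away from the ends of the support, their worst-case laws sit on sets $\{i,i+1,j\}$ or $\{i,j,j+1\}$.

These results can be applied to total demand, but that discards most of the information in independence. It also discards the fact that every summand is an integer. Keeping both makes the problem nonconvex. Hoeffding (1955) showed that three atoms per summand suffice, but his theorem does not locate them. Related bounds are due to Samuels (1969) for tail probabilities given means, to Bentkus (2004) for bounded summands, and to de la Peña et al. (2004) for option prices.

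The closest work is that of Li and Prokhorov (2024) on real-valued independent summands. Two-point extremal laws with equal ranges, and the closed form for identical moments, should be credited to them. Our proofs do not use their results. We know of no earlier determination of the worst case for independent discrete demands.

This paper determines that worst case in two regimes.

- **Large safety stocks.** Theorem 1 shows that the adjacent-pair structure found by Ninh et al. persists for any number of demands with unequal moments. Theorem 2 turns this into a formula. The continuous case, including uniqueness of the worst case, follows as a corollary.
- **Many slow-moving demands.** Theorem 3 gives the exact asymptotic bound at every safety factor. Here discreteness has a first-order effect. In the example of Sect. 4, independence alone lowers the worst-case shortage by 2%, and integrality of the total does not lower it in the limit. Independent integer summands lower it by 78%.

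Section 2 sets up the model. Section 3 contains the results and their proofs, Sect. 4 evaluates the formulas, and Sect. 5 describes what remains open.

## 2 Modeling and preliminary

### 2.1 Pooled distribution-free newsvendor problem

Let $\Omega=\delta\mathbb Z$ if $\delta>0$, and $\Omega=\mathbb R$ if $\delta=0$. Let $\psi(y)$ be the least variance of a law on $\Omega$ with mean $y$. It equals $(y-y^-)(y^+-y)$, where $y^-\le y\le y^+$ are the nearest points of $\Omega$.

The demands $X_1,\dots,X_N$ are independent and $\Omega$-valued, with means $\mu_i$ and positive variances $\sigma_i^2\ge\psi(\mu_i)$. Nonnegativity is treated in Theorem 1. For an order $q$, put
$$S=\sum_iX_i,\quad \mu=\sum_i\mu_i,\quad\sigma^2=\sum_i\sigma_i^2,\quad t=q-\mu,\quad T=q-S.$$
With price $p$ and unit cost $c$, the worst-case profit is
$$\Pi(q)=(p-c)q-p\Lambda(q),\qquad \Lambda(q)=\sup E[T_+],\tag{1}$$
where the supremum is over all such families. The largest stop-loss $E(S-q)_+$ is $\Lambda(q)-t$. Since $2T_+=|T|+T$, we may equally maximize $E|T|$.

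The supremum does not change if the variances are only bounded by $\sigma_i^2$. Indeed, missing variance can be supplied by a mean-preserving spread, which does not decrease the objective. The relaxed sets of laws are weakly compact, and the objective is continuous on them by uniform integrability. Hence the supremum is attained, also with exact variances. We call such a maximizer a *worst case*.

Our condition on the order is
$$q\in\Omega,\quad t>0,\quad t\ge100\delta,\quad t^2\ge1.44\sigma^2+41\nu,\qquad \nu=\sum_i\min(\sigma_i^2,\delta^2/4).\tag{2}$$
For $\delta=0$ it says $t\ge1.2\sigma$. For $q\in\Omega$ it always holds when $t\ge\max(6.6\sigma,100\delta)$.

### 2.2 A two-point family

For $d\ge2\max_i\sigma_i$, define $w_i(d)\in[0,1/2]$ by $d^2w_i(1-w_i)=\sigma_i^2$. Consider the independent real-valued demands
$$X_i=\mu_i-dw_i+dB_i,\qquad B_i\sim\text{Bernoulli}(w_i).\tag{3}$$
Each $w_i$ decreases in $d$. Hence for every $t>0$ there is exactly one $d$ with
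$$t=d\Big(\tfrac12-\sum_iw_i(d)\Big).\tag{4}$$

**Lemma 1** *Under (2), every worst case satisfies $t^2+\sigma^2\le\frac{41}{40}(E|T|)^2$.*

*Proof* Put $r=\sigma^2/(t^2+\sigma^2)$ and $r'=\nu/(t^2+\sigma^2)$. Then $2.44r+41r'\le1$, so $r<0.41$.

First consider (3)–(4), for which $T=d(\frac12-B)$ with $B=\sum B_i$. Let $\lambda=\sum w_i<\frac12$, let $e_k$ be the elementary symmetric polynomials in the $w_i$, and put $b=\sqrt{2e_2}\le\lambda$. Then
$$t^2+\sigma^2=d^2(\tfrac14+b^2),\qquad \sigma^2=d^2(\lambda-\lambda^2+b^2).$$
It follows that $\lambda-\lambda^2\le r/4$, so $\lambda<0.117$. Since $\lambda-\lambda^2\ge b-b^2$, we also have $b\le r(\frac14+b^2)$. This gives $b<0.108$ and then $b\le0.2617r$.

Now $|T|\ge d/2$ and $(B-1)_+^2\le\binom B2+\binom B3$. Therefore
$$\frac{\operatorname{Var}|T|}{(E|T|)^2}\le4E(B-1)_+^2\le4(e_2+e_3)\le2b^2(1+\lambda/3)\le r^2/7 .$$

Apply this construction with the smaller variances $(\sigma_i^2-\delta^2/4)_+$, whose sum is $\sigma^2-\nu$. Round each demand to $\Omega$ independently and without bias. The variances are then at most $\sigma_i^2$, and $E|T|$ has not decreased. So a worst case satisfies
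$$\frac{t^2+\sigma^2}{(E|T|)^2}\le\frac{1+r^2/7}{1-r'}\le\frac{41}{40},$$
because $r^2/7\le2.44r/40$. □

## 3 Decision-making with independent demands

### 3.1 Structure of the worst case

Write $Y_i=\mu_i-X_i$, so that $T=t+\sum Y_i$. With the other demands fixed, each $Y_i$ solves an ordinary moment problem. The next lemma says that any two of its support points force the remaining sum to put substantial mass in a corresponding window.

**Lemma 2** *Take a worst case for $q\in\Omega$ and an index with $\sigma_i^2>\psi(\mu_i)$. Put $R=T-Y_i$. There is $\kappa>0$ with the following properties.*

(a) $P(T>0)\le\sqrt{2\kappa E[T_+]}+\kappa\delta$.

(b) *Let $y<y'$ be support points of $Y_i$, let $x=y'-y$, and define their window as the event $I=\{-y'<R<-y\}$. Then $P(I)\ge\kappa(x-\delta)$. If $x>\delta$, then also*
$$\big|E[R\mid I]+(y+y')/2\big|\le\delta .$$

*Proof* Let $H(y)=E(y+R)_+$. The supremum of $EH(Y)$ over laws on $\mu_i-\Omega$ is a finite concave function of $(EY,EY^2)$. The point $(0,\sigma_i^2)$ is interior to its domain. A supergradient there gives a quadratic $Q$ with $Q\ge H$ on $\mu_i-\Omega$ and $Q=H$ on the support of $Y_i$. Since $H$ is nonnegative and unbounded, $\kappa=Q''>0$.

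At a support point $y$, compare the increments of $Q$ and $H$ to $y\pm\delta$, or their one-sided derivatives if $\delta=0$. As $y+R\in\Omega$, this gives
$$Q'(y)-\kappa\delta/2\le P(y+R>0)\le P(y+R\ge0)\le Q'(y)+\kappa\delta/2.\tag{5}$$
We have $\min_{\mathbb R}Q\ge-\kappa\delta^2/8$, so $Q'(y)\le\sqrt{2\kappa H(y)}+\kappa\delta/2$. Insert this in (5) and average over $Y_i$. Jensen's inequality gives (a).

The bound on $P(I)$ follows from (5) at $y$ and $y'$. Next,
$$xP(y+R\ge0)+E[y'+R;I]=H(y')-H(y)=\tfrac x2\big(Q'(y)+Q'(y')\big).$$
Together with (5),$$\big|E[y'+R-x/2;I]\big|\le\kappa\delta x/2 .$$
If $x>\delta$, then $x\ge2\delta$, and the right side is at most $\delta P(I)$. □

We will contradict (b) using an upper bound proportional to the length of the window. Its proof is the concentration argument from Stein's method (see Chen and Shao 2001).

**Lemma 3** *Let $W=\sum W_j$ have independent centered summands, each confined to an interval of length at most $x$. Let $D=\operatorname{Var}W$ and $A=15D^2+25x^2D+x^4$. Then*
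$$|EW^3|\le xD,\qquad EW^4\le3D^2+x^2D,\qquad EW^6\le DA .$$
*Moreover, a closed interval of length $l$ at distance $b>x$ from zero has probability at most $(l+2x)A/(b-x)^5$.*

*Proof* The moment bounds follow by expanding and using $|W_j|\le x$. For the last claim, we may assume that $D>0$ and that the interval is $[b,b+l]$. Put $\chi(w)=\min\{(w-b+x)_+,l+2x\}$.

Condition on all summands except $W_j$. If $W$ can fall in $[b,b+l]$, its whole conditional range lies where $\chi$ has slope one. The conditional covariance of $W_j$ and $\chi(W)$ is then $\operatorname{Var}W_j$. Otherwise it is nonnegative. Summing over $j$,
$$D\,P(b\le W\le b+l)\le E[W\chi(W)]\le(l+2x)\frac{EW^6}{(b-x)^5}.\qquad\square$$

**Theorem 1** *Assume (2). In every worst case, the values of each $X_i$ divide into regular values and (possibly no) surge values, with the following properties.*

1. *There are at most two values of each kind, and two values of the same kind differ by $\delta$.*
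2. *Every surge value exceeds every regular value by at least $1.4t$.*
3. *With probability at least $3/4$, all demands are regular.*

*If also $\sigma_i^2\le\mu_it$ for all $i$, then all values are nonnegative. In that case, requiring nonnegative demands changes neither $\Lambda(q)$ nor the worst cases.*

*Proof* Rescale so that $E|T|=1$. By (2) and Lemma 1,
$$E(|T|-1)^2\le\tfrac1{40},\quad 0.768\le t\le1,\quad\sigma^2\le0.421,\quad\delta\le0.01 .$$
In particular, $E[T_-]=(1-t)/2\le0.116$.

*Step 1: the multipliers.* Let $\alpha=P(T\le0)$ and $\gamma=1-\alpha$. Then
$$\alpha-E[T_-]=\operatorname{Cov}(1-|T|,\mathbf 1_{T\le0})\le\sqrt{\alpha(1-\alpha)/40}.$$
This forces $\alpha<0.177$. It also gives $E[T_+]=1-E[T_-]\le\gamma+0.061$. For $\gamma\ge0.823$ we have $\gamma>\sqrt{0.75(\gamma+0.061)}+0.004$. Lemma 2(a) therefore shows that
$$\kappa\ge3/8\tag{6}$$
for every index to which that lemma applies.

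*Step 2: two clusters.* If $\sigma_i^2=\psi(\mu_i)$, then $X_i$ has two adjacent values, and we call both regular. Otherwise put
$$e(y)=E(|y+R|-1)^2,\qquad g(y)=P(y+R>0).$$
Since $Ee(Y_i)\le1/40$ and $Eg(Y_i)=\gamma$, some support point $y_0$ satisfies
$$e(y_0)\le\frac{2g(y_0)-1}{40(2\gamma-1)}.$$
Thus $g(y_0)\ge1/2$, $e(y_0)\le0.039$ and $e(y_0)/\kappa\le0.104$. Write $T_0=y_0+R$.

Suppose another support point lies at distance $x\in[0.135,1.43]$ from $y_0$. On their window, the mean of $|T_0|$ is within $\delta$ of $x/2$. Jensen's inequality gives
$$0.104\ge(x-0.01)(0.99-x/2)^2 .$$
The right side is log-concave and exceeds $0.106$ at both endpoints, which is a contradiction. No support point exceeds $y_0+1.43$ either. Its window would lie in $\{T_0<0\}$ and have probability above $1/2$.

Call the support points within $0.135$ of $y_0$ *regular*. All others lie below $y_0-1.43$ and correspond to *surges* of $X_i$.

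On the window of the two extreme regular points, $|T_0|<0.135$. Hence the regular points have diameter at most $0.01+0.104/0.865^2<0.15$.

If there are surge points, let $L$ be the gap between the clusters, and let $y_0-v$ be the smallest regular point. Then $0\le v<0.135$ and $L>1.29$. Suppose $L\le1.4$. The disjoint windows $\{0<T_0<v\}$ and $\{v<T_0<v+L\}$ give
$$\begin{aligned}0.104&\ge0.748(v-0.01)+(L-0.01)(0.99-v-L/2)^2\\&\ge0.748(v-0.01)+1.39(0.29-v)^2>0.108 .\end{aligned}$$
So $L>1.4$, which proves property 2.

Let $w_i$ be the probability that $X_i$ surges, and let $G$ be the event that no demand surges. At a surge point, $g(y)\le0.039/0.43^2<0.211$. Hence $w_i\le\alpha/0.789<0.225$. From $\sigma_i^2\ge1.4^2w_i(1-w_i)$ we get $\sum w_i<0.278$. Consequently
$$P(G)\ge\gamma-0.211\sum_iw_i>3/4,$$
which proves property 3.

*Step 3: the total in the absence of surges.* Let $m_i\ge0$ be the mean of $Y_i$ given that it is regular. Under this conditioning put $W_i=Y_i-m_i$. Given $G$,
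$$T=M+W,\qquad M=t+\sum m_i\ge t,\qquad W=\sum W_i,$$
and Lemma 3 applies to $W$ with $x=0.15$. Write $E_G$ for expectation given $G$. Since $\operatorname{Var}|T|\le1/40$ and $P(G)>3/4$,
$$E_G(|T|-1)^2\le\tfrac1{30},\qquad \big|E_G|T|-1\big|\le\tfrac1{\sqrt{120}}<0.092 .$$
So $0.768\le M<1.092$.

Put $V=E_G(T-1)^2=E_G(|T|-1)^2+4E_G[T_-]$. Conditioning on $G$ increases $T$ stochastically, so $E_G[T_-]\le0.116$ and $V<0.5$. By Lemma 3 and $|M-1|\le0.232$,
$$E_G(T-1)^4\le V(3V+0.162).$$
The pointwise inequality $T_-\le\frac{27}{256}(T-1)^4$ now gives
$$V\le\tfrac1{30}+\tfrac{27}{64}V(3V+0.162).$$
This fails at $V=0.038$ and at $V=0.5$, and by convexity it fails between them. Thus $V<0.038$ and $E_G[T_-]<0.0012$. As $M=E_G|T|-2E_G[T_-]$, we obtain
$$D=\operatorname{Var}W<0.038,\qquad0.9<M<1.092 .\tag{7}$$

*Step 4: a surge moves the total far below zero.* Suppose surge points exist. Let $J$ be the minimum of $m_i-y$ over all $i$ and all surge points $y$ of $Y_i$, and put $a=J-M$. We know that $a>0.3$. We claim that $a>0.82$.

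Suppose not, and fix $i,y$ attaining $J$. Condition throughout on $Y_i$ being regular. Then $J'=Y_i-y$ has mean $J$ and lies in $[1.4,J+0.15]$. Averaging Lemma 2(b) over the regular values of $Y_i$ gives
$$EU\le\delta,\qquad U=(T-J'/2)\mathbf 1_{0<T<J'}.\tag{8}$$
Let $\chi(w)=\big((w+0.2)/(a+0.2)\big)^4$. By Lemma 3 and (7), every subsum $W'$ of $W$ satisfies
$$E\chi(W')\le\eta:=0.0205/(a+0.2)^4 .$$

If no other demand surges, put $W'=W-W_i$. Then $T\ge J'$ exactly when $W'\ge a$. In that case
$$T-J'/2=J'/2+W'-a\le(J'/2)\chi(W'),$$
by the tangent inequality for $\chi$ at $a$. So $U\ge T-J'/2-(J'/2)\chi(W')$ always. The conditional mean of $U$ is therefore at least $(M-a)/2-J\eta/2$.

If other demands surge, condition on which ones do and on their values. Then $T\le-a+W''$ for a subsum $W''$. So $T>0$ has probability at most $\eta$, and the conditional mean of $U$ is at least $-(J+0.15)\eta/2$.

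The first case has probability at least $3/4$. Hence (8) implies
$$0.75(M-a)\le(M+a+0.04)\eta+0.02 .$$
Since $\eta<0.75$, we may replace $M$ by $0.9$:
$$0.75(0.9-a)-0.02-\frac{0.0205(0.94+a)}{(a+0.2)^4}\le0 .$$
The left side is concave in $a$. It exceeds $0.02$ at $a=0.3$ and $0.006$ at $a=0.82$. This contradiction proves the claim.

*Step 5: each cluster has diameter at most $\delta$.* Fix $i$, and condition on the set $K$ of other demands that surge and on their values. Then
$$R+m_i=M_K+W',\qquad M_\emptyset=M>0.9,\qquad M_K<-0.82\ \text{ if }K\ne\emptyset,\tag{9}$$
where $M_K$ is a constant and $W'$ is a subsum of $W$. Write $A(x)$ for the quantity in Lemma 3 with $D=0.038$.

Let $x\le0.15$ be the largest diameter of a regular cluster, attained at index $i$. Suppose $x>\delta$. On the window of its extreme points, $|R+m_i|<x$, so $|W'|>0.82-x$. Lemma 2, (6) and the sixth moment bound give
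$$\tfrac38(x-\delta)\le\frac{0.038A(x)}{(0.82-x)^6}.$$
For $x\le0.15$ the right side is below $0.0184$, so $x\le0.06$. It is then below $0.005$, so $x\le0.03$.

On the window, $R$ lies in a closed interval of length $x-2\delta$. Since $A(0.03)/0.76^5<0.089$, the last part of Lemma 3 gives
$$\tfrac38(x-\delta)\le0.089(3x-2\delta)\le0.356(x-\delta).$$
The second inequality uses $x\ge2\delta$. This is a contradiction, so all regular clusters have diameter at most $\delta$.

Now suppose two surge points of $Y_i$ are at distance $l>\delta$. On their window, $R+m_i>M+0.82$, so $W'>0.82$. Lemma 3 with $x=\delta$ gives $\frac38(l-\delta)\le0.089\,l$. This is impossible for $l\ge2\delta$, and property 1 follows.

Finally, if $w_i>0$, the two cluster means are at distance $m_i/w_i>1.4$. Hence $\sigma_i^2\ge1.4(1-w_i)m_i\ge m_i$. In the original units this gives $m_i\le\sigma_i^2/t$. So if $\sigma_i^2\le\mu_it$, the regular mean $\mu_i-m_i$ of $X_i$ is nonnegative. By properties 1 and 2, so are all its values. □

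### 3.2 Formulas for the newsvendor application

Describe demand $i$ by a surge probability $w_i\in[0,1]$, a regular mean $\ell_i$ and a surge mean $h_i$. Define
$$\begin{aligned}\Lambda^\times(q)=\sup\ &\Big(q-\sum_i\ell_i\Big)\prod_i(1-w_i)\\
\text{s.t. }&(1-w_i)\ell_i+w_ih_i=\mu_i,\\
&w_i(1-w_i)(h_i-\ell_i)^2+(1-w_i)\psi(\ell_i)+w_i\psi(h_i)\le\sigma_i^2,\qquad i=1,\dots,N.\end{aligned}\tag{10}$$
No convolution appears in (10). Discreteness enters only through $\psi$, which accounts for variance that cannot be spent on surges.

**Theorem 2** *Assume (2). If $t\ge1.25N\delta$, then*
$$\Pi(q)=(p-c)q-p\Lambda^\times(q).$$
*For every $N$ and $\delta>0$,*
$$0\le\Lambda(q)-\Lambda^\times(q)\le\frac{N\delta^2}{3t}\exp\Big(-\frac{t^2}{N\delta^2}\Big).$$

*Proof* Given a feasible point of (10), mix the laws of least variance with means $\ell_i$ and $h_i$. The resulting demands have variances at most $\sigma_i^2$. Let $G$ be the event that every demand uses its first component. Then $E[T_+]\ge E[T;G]$, which is the objective in (10). Thus $\Lambda\ge\Lambda^\times$.

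Conversely, by Theorem 1 a worst case defines a feasible point of (10). Therefore
$$\Lambda(q)\le\Lambda^\times(q)+E[T_-;G]+E[T_+;G^c].$$
Condition on the surges and their values. By (7) and Step 4, the conditional mean of $T$ exceeds $0.8t$ on $G$ and is below $-0.8t$ off $G$. The fluctuation is a sum of at most $N$ independent centered variables of range at most $\delta$.

Both error terms therefore vanish if $N\delta\le0.8t$. In general, Hoeffding's (1963) inequality bounds each tail of the fluctuation at $v$ by $e^{-2v^2/(N\delta^2)}$. Integrating over $v\ge0.8t$ gives the stated bound. □

**Corollary 1** *Let $\delta=0$.*

(a) *If $t\ge1.2\sigma$, the unique worst case is (3)–(4), and $\Lambda(q)=\frac d2\prod_i(1-w_i(d))$.*

(b) *Suppose the service level $s=1-c/p$ lies in $[0.9,1)$. Let $d$ solve $\prod_i(1-w_i(d))=s$. Then a maximin order and its guaranteed profit are*
$$q^*=\mu+d\Big(\tfrac12-\sum_iw_i\Big),\qquad\Pi(q^*)=(p-c)\Big(\mu-d\sum_iw_i\Big).$$
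*Part (b) also holds for nonnegative demands if $\sigma_i^2\le\mu_i(q^*-\mu)$ for all $i$.*

*Proof* (a) By Theorem 1, each demand has exactly two values, at some distance $d_i$. By (9) and Step 4, their window is the event that no other demand surges. Lemma 2(b) then gives $d_i=2M$ for every $i$. Since $w_i<1/2$, the moment conditions yield (3) and (4).

(b) We have $\lambda=\sum w_i\le\ln(1/0.9)$. Hence
$$(q^*-\mu)/\sigma\ge(\tfrac12-\lambda)/\sqrt\lambda>1.2 .$$
So (3) is a worst case for $q^*$. Under (3), $P(S\le q^*)=s$, so $q^*$ is an optimal order for that law. The pair is a saddle point. Under the last hypothesis, the law is nonnegative by Theorem 1. □

### 3.3 Many slow-moving demands

Condition (2) is restrictive when much of the variance is forced by integrality. We now treat that situation asymptotically, with no restriction on the safety factor.

Let $\xi$ be standard normal, with density $\varphi$. For a finite measure $\rho$ on $[0,\infty)$, let $Z_\rho$ be independent of $\xi$, with
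$$Ee^{\mathrm i\omega Z_\rho}=\exp\int\frac{e^{\mathrm i\omega x}-1-\mathrm i\omega x}{x^2}\,\rho(dx).$$
The integrand equals $-\omega^2/2$ at $x=0$. The variable $Z_\rho$ is centered, and its variance is the mass of $\rho$.

Write $P_{u,x}$ for $Z_\rho$ when $\rho$ is an atom of mass $u$ at $x$. For $x>0$, it is $x$ times a centered Poisson variable with parameter $u/x^2$. For $x=0$, it is normal with variance $u$.

**Lemma 4** *Let $0<u\le1/2$ and $z\in\mathbb R$. Among measures $\rho$ on $[0,\infty)$ of mass at most $u$, the maximum of $E(\xi+Z_\rho-z)_+$ is attained, and every maximizer is a single atom of mass $u$.*

*Proof* The set of measures is vaguely compact. Vague convergence of $\rho$ gives convergence of $Z_\rho$ in law with bounded variances. So a maximizer exists. Fix one, let $Z=\xi+Z_\rho$, and let $f(y)=E\varphi(y-Z_\rho)$ be its density, which is positive and analytic. Define
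$$h(x)=E(Z+x-z)_+,\qquad k(x)=\frac{2\big(h(x)-h(0)-xh'(0)\big)}{x^2},\qquad k(0)=f(z).$$

Move $\rho$ linearly toward an atom of mass $u$ at $x$. The derivative of the objective is $\frac12\big(uk(x)-\int k\,d\rho\big)$. This follows by differentiating
$$E|Y|=\frac2\pi\int_0^\infty\big(1-\operatorname{Re}Ee^{\mathrm i\omega Y}\big)\omega^{-2}\,d\omega$$
for $Y=Z-z$, where the Gaussian factor provides domination. The function $k$ is positive and continuous, and it vanishes at infinity. Hence $\rho$ has mass $u$ and is carried by the maximizers of $k$ on $[0,\infty)$. It remains to show that there is only one. We first record two facts about $f$.

*Fact A: $f'>0$ on $(-\infty,-2]$.* Taking Fourier transforms verifies
$$f'(y)=-yf(y)-\int\frac{f(y)-f(y-x)}x\,\rho(dx),\tag{11}$$
where the quotient is an average of $f'$ over $[y-x,y]$. Also, from $y^2\le2Z_\rho^2+2(y-Z_\rho)^2$,
$$y^2f(y)\le\varphi(0)(2u+4/e)<1.\tag{12}$$

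Suppose $f'(\bar y)=0$ for some $\bar y\le-2$. On $(-\infty,\bar y]$, let $b_\pm=\sup(\pm f')$, and let $|y|f(y)$ attain its maximum $m$ at $\hat y$. By (11), $b_+\le m+ub_-$ and $b_-\le ub_+$. Thus $b_+\le4m/3$ and
$$f'(\hat y)\ge m-ub_+\ge m/3 .$$
So $\hat y<\bar y$. But an interior maximum satisfies $f'(\hat y)=m/\hat y^2\le m/4$. Hence there is no such $\bar y$. Since $f>0$ and $f(-\infty)=0$, Fact A follows.

*Fact B: every local minimum $y_0$ of $f$ satisfies $y_0>2$, and $f<0.05$ on $[y_0,\infty)$.* At a critical point $y$,
$$y^2f(y)+\big(f(y)+f''(y)\big)=E[Z_\rho^2\varphi(y-Z_\rho)]\le u\varphi(0),\tag{13}$$
and $f+f''\ge0$ everywhere. Jensen's inequality gives $f(y)\ge\varphi(0)e^{-(y^2+u)/2}$. At a local minimum, therefore,
$$(1+y_0^2)e^{-y_0^2/2}\le ue^{u/2}<0.65 .$$
On $[-2,2]$ the left side is at least $5e^{-2}>0.67$. With Fact A, this gives $y_0>2$. The maximum of $f$ on $[y_0,\infty)$ occurs at a critical point, so by (13) it is at most $\varphi(0)/8<0.05$.

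*Uniqueness.* Suppose $k$ attains its maximum $\kappa$ at two points $0\le x_1<x_2$. The function
$$\Phi(x)=h(x)-h(0)-xh'(0)-\kappa x^2/2$$
is analytic, nonconstant, and nonpositive on $[0,\infty)$. It vanishes together with its derivative at $0$, $x_1$ and $x_2$. Also $\Phi''(x)=f(z-x)-\kappa$.

So $\Phi''$ has a zero in $[0,x_1]$; for $x_1=0$ this is the equality $k(0)=\kappa$. It is negative just to the right of $x_1$, and it is positive somewhere further right. Thus there are points with
$$y_2<y_*<z-x_1\le y_1\le z,\qquad f(y_2)>\kappa=f(y_1)>f(y_*).\tag{14}$$
Hence $f$ has a local minimum in $(y_2,y_1)$. Fact B gives $z>2$ and $\kappa<0.05$.

Put $\gamma=P(Z\le z)$ and $V=E(z-Z)_+$. From $\Phi\le0$ and $h(x)\ge x-z$ we get $\gamma x-V\le\kappa x^2/2$ for all $x\ge0$. So $\kappa\ge\gamma^2/(2V)$. Since $EZ^2\le1.5$, the Cantelli and Cauchy–Schwarz inequalities give
$$\gamma\ge\frac{z^2}{z^2+1.5},\qquad2V\le2z+\frac{0.75}z .$$
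These bounds give $\kappa>0.064$ for $2\le z\le4$ and $\kappa>0.051$ for $4\le z\le8$. Therefore $z>8$, where they give $\kappa>0.47/z$.

By (12), $y_1<\kappa^{-1/2}<0.52z$, so $x_1>0.48z$. The equalities $\Phi(x_1)=\Phi'(x_1)=0$ say that the interval $(z-x_1,z)$ has probability $\kappa x_1>0.225$ and conditional mean $z-x_1/2$. Since $EZ^2\le1.5$, that mean is below $2.6$. Hence $z-x_1<5.2-z<-2$, and (14) contradicts Fact A. □

We use Kolmogorov's theorem for triangular arrays (Billingsley 1995, Sect. 28). Suppose each row consists of independent centered variables $\zeta_{Ni}$, the total variances are bounded, and the largest variance tends to zero. If the measures $\sum_ix^2P(\zeta_{Ni}\in dx)$ converge vaguely to $\rho$, then the row sums converge in law to $Z_\rho$.

**Theorem 3** *Let the demands be independent with values in $\{0,1,2,\dots\}$, a common non-integer mean $\mu_0$ and a common variance $\sigma_0^2$. Their laws may differ. Let $\theta$ be the fractional part of $\mu_0$, put $\psi_0=\theta(1-\theta)$, and suppose*
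$$\sigma_0^2=(1+u)\psi_0,\qquad0<u\le1/2 .$$
*If $(q_N-N\mu_0)/\sqrt{N\psi_0}\to z\in\mathbb R$, then*
$$\lim_{N\to\infty}\frac{\sup E(S-q_N)_+}{\sqrt{N\psi_0}}=\max_{x\ge0}E(\xi+P_{u,x}-z)_+ .\tag{15}$$

*Proof* Take nearly worst cases and put $\zeta_{Ni}=(X_i-\mu_0)/\sqrt{N\psi_0}$. The measures in Kolmogorov's theorem have mass $1+u$. Let $\tilde\rho$ be a vague limit along a subsequence. It is carried by $[0,\infty)$ because $X_i\ge0$.

Integrality forces an atom at zero. Indeed, $(X_i-\lfloor\mu_0\rfloor)(X_i-\lfloor\mu_0\rfloor-1)\ge0$, which is
$$(X_i-\mu_0)^2\ge\psi_0+(1-2\theta)(X_i-\mu_0).$$
For $b>0$ it follows that
$$E\big[(X_i-\mu_0)^2;|X_i-\mu_0|\le b\big]\ge\psi_0(1-\sigma_0^2/b^2)-\sigma_0^2/b .$$
Taking $b=\varepsilon\sqrt{N\psi_0}$ shows that $\tilde\rho([0,\varepsilon])\ge1$ for every $\varepsilon>0$. So $\tilde\rho(\{0\})\ge1$, and the limit law is that of $\xi+Z_\rho$ with $\rho$ of mass at most $u$. Stop-loss expectations converge because the variances are bounded. Lemma 4 gives the upper bound in (15).

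For the lower bound, fix $x>0$ and $0<u'<u$. Let each demand equal $J=\lfloor x\sqrt{N\psi_0}\rfloor$ with probability $w=u'/(Nx^2)$. Otherwise give it the integer law of least variance with mean $(\mu_0-wJ)/(1-w)$. Its variance tends to $(1+u')\psi_0<\sigma_0^2$, and the normalized sum tends in law to $\xi+P_{u',x}$.

Supply the missing variance by spreading part of a positive atom onto zero and a large integer, preserving its mean. This does not decrease the stop-loss. Now let $u'\uparrow u$. The value $x=0$ follows by continuity. □

For example, Theorem 3 applies to demands with the Poisson moments $\sigma_0^2=\mu_0\le1/3$.

## 4 Numerical illustration

For continuous demands with equal variances, Corollary 1 gives the guaranteed profit
$$(p-c)\Big(\mu-\sigma\sqrt{N(s^{-1/N}-1)}\Big).$$
The case $N=1$ is Scarf's formula. Table 1 lists the coefficient of $\sigma$ and the safety factor $(q^*-\mu)/\sigma$.

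**Table 1** Continuous demands with equal variances

| $N$ | Coefficient, $s=0.90$ | Safety factor, $s=0.90$ | Coefficient, $s=0.95$ | Safety factor, $s=0.95$ |
|---|---|---|---|---|
| 1 | 0.333 | 1.33 | 0.229 | 2.06 |
| 2 | 0.329 | 1.27 | 0.228 | 2.02 |
| 10 | 0.325 | 1.23 | 0.227 | 1.99 |
| $\infty$ | 0.325 | 1.22 | 0.226 | 1.98 |

At these service levels independence alone is worth little. Rare surges in many demands imitate Scarf's two-point law.

Now take $\mu_0=\sigma_0^2=0.2$ and $q_N=0.2N+\sqrt N$. Then $u=1/4$ and $z=2.5$, and the maximum in (15) occurs near $x=5$.

**Table 2** Limiting worst-case expected shortage divided by $\sqrt N$

| Information used | Shortage |
|---|---|
| Mean and variance of the total | 0.0477 |
| The same, with an integer total | 0.0477 |
| Independent continuous demands (Corollary 1) | 0.0468 |
| Independent integer demands (Theorem 3) | 0.0105 |

In the last row, integrality commits four fifths of each variance to fluctuation between 0 and 1. Independence turns that fluctuation into a normal variable with a light tail. Only the remaining fifth is available for surges.

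## 5 Discussion

Under (2), the adjacent-pair structure of the discrete moment problem survives when demands are pooled, although the problem is no longer a linear program. The proof combines the dual quadratic of each demand with the fact that $|T|$ is nearly constant. The principle that such a sum of independent variables must be rigid comes from Friedgut et al. (2002) and Jendrej et al. (2015). Here the optimality conditions turn approximate rigidity into an exact description of the supports.

Three questions remain open.

First, Theorems 1 and 2 do not cover orders near the mean, and we have not optimized the constants in (2). We expect (3)–(4) to be a worst case for real-valued demands with unequal variances at every $t>0$, but we have proved this only for $t\ge1.2\sigma$.

Second, Theorem 3 is asymptotic and assumes $u\le1/2$. We do not know whether a single jump size suffices for every $u$.

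Third, for $\delta>0$, problem (10) is explicit but nonconvex, and we have not determined its computational complexity.
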